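# HOW FAST CAN THE ECONOMIST'S BELIEFS MOVE? AN EXACT LIMIT TO OBJECTIVE CONVERGENCE IN OPTIMAL LEARNING

Claude

*Autonomous unpublished manuscript*

### Abstract

El-Gamal and Sundaram asked whether an economist who knows the true parameter, and who has a prior over his agents' priors, will see the distribution of agent beliefs converge. We determine how fast that distribution can keep moving. Suppose the model is regular of dimension $d$: near the true parameter, relative entropy is at most quadratic and priors have suitably bounded densities. Then under any policy the distribution travels at most $(d/2)\log t+O(1)$ by date $t$, in an explicit asymmetric distance. This bound is exact. A path of distributions over beliefs on a finite set, uniformly continuous in $\log t$, is followed asymptotically in some regular model if and only if its speed is at most $d/2$. The model is built for the given path and discount factor. It is correctly specified, and it works for every optimal policy and every regular prior on priors. In particular, agents with independent data can come to agree on a belief that cycles forever. Under an identifiability condition and a jointly continuous policy, no nonconstant path of this kind that is periodic in $\log t$ can be followed.

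*Keywords: Bayesian learning, priors on priors, objective convergence, controlled Markov processes, optimal transport.*

## 1 Introduction

A Bayesian agent who controls a process with an unknown parameter is sure that his beliefs will converge, because they form a martingale under his own probability measure [3]. El-Gamal and Sundaram [4] stressed that the modelling economist uses a different measure. The economist knows the true parameter but not the agent's prior, so his belief at date $t$ is a distribution $\mu_t$ over agent beliefs. The first question of [4] is whether $\mu_t$ converges.

For countable parameter spaces, Theorem 4.1 of [4] shows that it does. Beyond that case the authors sought a finite dimensional, measure theoretic counterpart to the non-convergence results of Freedman [6] and Feldman [5]. Their negative result concerns finite dates only. Their criterion for convergence, Harris ergodicity, fails on the full state space whenever there are two parameter values, since dogmatic beliefs never change. We take up the following questions:

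- i. What restriction on $\mu_t$ replaces the martingale convergence theorem?
- ii. Is it the only restriction when agents behave optimally?
- iii. If all agents come to agree, must $\mu_t$ converge?

Section 2 defines a distance $D$ between distributions of beliefs. Section 3 shows that in a regular model of dimension $d$, the $D$-length of $\mu_0,\dots,\mu_t$ is at most $(d/2)\log t+O(1)$. Section 4 states the main theorem. Among paths of distributions over beliefs on a finite set, uniformly continuous in $\log t$, those that can occur are exactly those of speed at most $d/2$. Sections 5 and 6 contain the construction. Section 7 gives examples, the first of which answers question iii in the negative.

The closest earlier work is Jin [9]. Cycles had been known under misspecification since Nyarko [11], and Jin shows that they also occur with a correctly specified finite dimensional model and a smooth prior. His mechanism is that parameters near the truth lose polynomially in $t$ against a rival explanation that fits equally well. We use that mechanism too. What we add is the exact set of motions that it permits for the distribution of beliefs. Hart and Rinott [8] show that an expected posterior can turn several times under independent sampling. Corollary 3.1 bounds its total variation under any policy, with the best constant. Shmaya and Yariv [13] and Molavi [10] find that Bayesian updating places few restrictions on a finite sequence of beliefs when the subjective model is free. Our bound is the restriction that appears over a long horizon when the truth is a regular point of that model.

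The construction is a worst case. Its true parameter is exceptional, as the martingale convergence theorem requires. Its state and action spaces are countably infinite, its likelihood ratios are unbounded, and all actions earn the same expected reward at the true parameter. We do not determine whether the same threshold holds with finitely many actions or signals.

## 2 The Sequential Framework and a Distance for the Economist

### 2.1 Notation and Assumptions

We use the framework of [4].

**N 1** The state space $Y$, action space $X$ and parameter space $\Theta$ are compact metric spaces, and $\nu$ is a finite measure with support $Y$. We write $P(\cdot)$ for the probability measures on a space, with the weak topology, and $\lambda(f)=\int f\,d\lambda$. For sequences of measures, $\mu_t\approx\mu_t'$ means that $\mu_t(F)-\mu_t'(F)\to0$ for every continuous $F$.

**N 2** After action $x$ in state $y$, the next state has $\nu$-density $q(\cdot|x,y,\theta)$. The reward $r(x,y,y')$ is bounded and measurable, and the discount factor is $\beta\in(0,1)$. The agent's belief $\lambda_t\in P(\Theta)$ follows Bayes' rule. A policy is a measurable map $g:Y\times P(\Theta)\to X$. It is optimal if it attains the maximum in the Bellman equation.

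**N 3** The economist fixes $y_0$, draws $\lambda_0$ from $\mu_0\in P(P(\Theta))$, and generates states from the true parameter $\theta^*$. Probabilities and expectations refer to this measure unless we say otherwise. The law of $\lambda_t$ is $\mu_t$.

Every model below satisfies the standing assumptions of [4]:

**A 1** The expected reward is continuous in $(x,y,\lambda)$.

**A 2** Each density $q(\cdot|x,y,\theta)$ has support $Y$.

**A 3** The function $q$ is jointly continuous.

Let $\kappa(\theta)=\sup_{x,y}\mathrm{KL}\big(q(\cdot|x,y,\theta^*)\,\|\,q(\cdot|x,y,\theta)\big)$, where KL denotes relative entropy. *Regularity of dimension $d\ge1$* consists of a condition on the model and a condition on $\mu_0$.

**R 1** A neighborhood $U$ of $\theta^*$ is identified with a neighborhood of $0$ in $\mathbb R^d$, with $\theta^*=0$, and $\kappa(\theta)=O(|\theta|^2)$ on $U$.

**R 2** For $\mu_0$-almost every $\lambda$, the support of $\lambda$ is $\Theta$, and on $U$ it has a Lebesgue density between $1/M(\lambda)$ and $M(\lambda)$, where $\int\log M\,d\mu_0<\infty$.

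### 2.2 The Distance

Call a function on a space of beliefs a *test function* if it is continuous, concave and strictly positive. For two distributions of beliefs, put
$$D(\mu,\mu')=\sup_\Phi\{\mu'(\log\Phi)-\mu(\log\Phi)\}\in[0,\infty],$$
where the supremum is over test functions. The distance is not symmetric. It vanishes when $\mu'$ is a mean preserving spread of $\mu$, which is the only kind of change that the agent himself expects.

Throughout, $K=\{1,\dots,k\}$ with $k\ge2$, and $\Delta=P(K)$. We give $\Delta$ the Euclidean metric and $P(\Delta)$ the Wasserstein metric of order one.

**Lemma 2.1**

*i. $D$ obeys the triangle inequality. It does not increase when both arguments are pushed forward by a continuous affine map. Mixing both arguments with the same measure, with weight $a<1$ on that measure, multiplies $D$ by $1-a$.*

*ii. For $\epsilon>0$, $D$ is Lipschitz in each argument on measures carried by $\{p\in\Delta:\min_ip_i\ge\epsilon\}$.*

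*iii. For interior points of $\Delta$, $D(\delta_p,\delta_{p'})=\log\max_i(p_i'/p_i)$.* ○

**Proof:** Part i is immediate from the definition. Next, $p$ is a convex combination of $p'$, with weight $\min_i(p_i/p_i')$, and another point of $\Delta$. Every test function therefore satisfies
$$\Phi(p')\le\Phi(p)\max_i(p_i'/p_i).\tag{2.1}$$
So each $\log\Phi$ is $1/\epsilon$-Lipschitz on the set in part ii, which proves that part. The functions $p_i+a$, with $a\downarrow0$, approach equality in (2.1) for a suitable $i$. This proves part iii. ■

Thus on point masses $D$ is the Funk metric of the simplex.

## 3 The Length of the Economist's Path

The bound of this section combines the martingale property with the familiar estimate of the information in a regular Bayes mixture (see Clarke and Barron [2]).

**Theorem 3.1** *Under R.1 and R.2, for any policy,*
$$\sum_{s<t}D(\mu_s,\mu_{s+1})\le\frac d2\log t+O(1).$$
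*If instead $\int\log(1/\lambda\{\theta^*\})\,\mu_0(d\lambda)$ is finite, that integral bounds the whole series.* ○

**Proof:** Let $q_s^*$ be the true density of $y_{s+1}$ given the past, and let $\bar q_s$ be the agent's predictive density. Put $I_s=E\,\mathrm{KL}(q_s^*\|\bar q_s)$. Let $Z_t(\theta)$ be the likelihood ratio of $\theta$ to $\theta^*$ after $t$ observations. Then
$$\lambda_0(Z_t)=\prod_{s<t}\frac{\bar q_s(y_{s+1})}{q_s^*(y_{s+1})}.$$
Restricting the integral to a set $B$ and applying Jensen's inequality gives
$$\sum_{s<t}I_s=-E\log\lambda_0(Z_t)\le E\log\frac1{\lambda_0(B)}+t\sup_B\kappa.\tag{3.1}$$
Take for $B$ the ball of radius $t^{-1/2}$ in the first case, and $\{\theta^*\}$ in the second. This gives the stated bounds for $\sum I_s$. It also shows that Bayes' rule is almost surely well defined.

Fix a test function $\Phi$. Let $G(y,\lambda)$ be $\Phi(\lambda)$ minus the agent's own expectation of $\Phi$ at his next belief. Concavity and the martingale property give $G\ge0$. Moreover,
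$$E\left[\frac{\bar q_s(y_{s+1})}{q_s^*(y_{s+1})}\,\Phi(\lambda_{s+1})\,\Big|\,\text{past}\right]\le\Phi(\lambda_s)-G(y_s,\lambda_s).$$
By Jensen's inequality and $\log(1-a)\le-a$,
$$\mu_{s+1}(\log\Phi)-\mu_s(\log\Phi)\le I_s-E\frac{G(y_s,\lambda_s)}{\Phi(\lambda_s)}.\tag{3.2}$$
Hence $D(\mu_s,\mu_{s+1})\le I_s$. ■

The theorem has a consequence that does not mention $D$.

**Corollary 3.1** *Let $f:\Theta\to[0,1]$ be continuous, and let $\bar f_t=E\lambda_t(f)$ be the average forecast of $f$. Under R.1 and R.2, for any policy,*
$$\sum_{s<t}|\bar f_{s+1}-\bar f_s|\le\frac d4\log t+O(\log\log t).\qquad ○$$

**Proof:** Let $\Phi(p)=p$ on $[0,\frac12]$ and $\Phi(p)=(1-p)e^{4p-2}$ on $[\frac12,1]$. This function is continuously differentiable and concave. With $\psi(p)=\log\min(p,1-p)+|2p-1|$, we have
$$\log\Phi(p)=\psi(p)+(2p-1),\qquad\log\Phi(1-p)=\psi(p)-(2p-1).$$
Evaluate both functions at $p_s=\epsilon+(1-2\epsilon)\lambda_s(f)$. The two resulting test functions give
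$$D(\mu_s,\mu_{s+1})\ge E\psi(p_{s+1})-E\psi(p_s)+2(1-2\epsilon)|\bar f_{s+1}-\bar f_s|.$$
Sum over $s<t$. The terms in $\psi$ telescope to at least $-1-\log(1/\epsilon)$. Now take $\epsilon=1/\log t$. ■

Example 7.1 shows that $d/4$ cannot be lowered.

## 4 Which Paths Can the Economist Follow?

Theorem 3.1 suggests measuring time by $\tau=\log t$.

**Definition 4.1** *A path is a uniformly continuous map $\tau\mapsto m_\tau$ from $[0,\infty)$ to $P(\Delta)$. The economist follows $m$ if $K\subset\Theta$ and $\mu_t\approx m_{\log t}$.*

Following a path is an asymptotic property, so the definition of speed must ignore motion at vanishing scales. For $\ell\ge1$ let
$$J_\ell(p)=(1-2^{-\ell})p+2^{-\ell}(1/k,\dots,1/k),$$
and let $m^\ell_\tau$ be the image of $m_\tau$ under $J_\ell$. For integer $T$ put
$$\Lambda_\ell(T)=\sum_{0\le j<2^\ell T}D\big(m^\ell_{j2^{-\ell}},m^\ell_{(j+1)2^{-\ell}}\big).$$

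**Definition 4.2** *The speed of $m$ is $v(m)=\sup_\ell\limsup_{T\to\infty}\Lambda_\ell(T)/T$.*

For periodic paths this is length divided by period.

**Lemma 4.1** *Let $m$ have period $\omega$, and let $L$ be the supremum of $\sum_iD(m_{\tau_i},m_{\tau_{i+1}})$ over partitions of $[0,\omega]$. Then $v(m)=L/\omega$.* ○

**Proof:** Lemma 2.1.i gives $\Lambda_\ell(T)\le\lceil T/\omega\rceil L$. Given $L'<L$, choose a partition and test functions with
$$\sum_i\big[m_{\tau_{i+1}}(\log\Phi_i)-m_{\tau_i}(\log\Phi_i)\big]>L'.$$
Repeat the partition in every period, round its points down to multiples of $2^{-\ell}$, and replace $m$ by $m^\ell$. For large $\ell$, uniform continuity keeps the sum above $L'$ in every period. The triangle inequality then gives $\Lambda_\ell(T)\ge\lfloor T/\omega\rfloor L'$. ■

We can now state the main result.

**Theorem 4.1** *Fix $d\ge1$, $\beta\in(0,1)$ and a path $m$.*

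*i. If R.1 and R.2 hold in dimension $d$ and the economist follows $m$ under some policy, then $v(m)\le d/2$.*

*ii. If $v(m)\le d/2$, there is a model with discount factor $\beta$, satisfying A.1–A.3 and R.1 in dimension $d$, in which the economist follows $m$ for every optimal policy and every $\mu_0$ satisfying R.2.* ○

**Proof of part i:** Choose continuous $f_1,\dots,f_k\ge0$ on $\Theta$ with sum one and $f_i(i)=1$. Fix $\ell$ and put $t_j=\lceil\exp(j2^{-\ell})\rceil$. The image of $\mu_{t_j}$ under the affine map $\lambda\mapsto J_\ell(\lambda(f_1),\dots,\lambda(f_k))$ is at distance $o(1)$ from $m^\ell_{j2^{-\ell}}$. By Lemma 2.1, the $j$th term of $\Lambda_\ell$ is at most $D(\mu_{t_j},\mu_{t_{j+1}})+o(1)$. Theorem 3.1 now gives $\Lambda_\ell(T)\le dT/2+o(T)$. ■

Part ii is proved in the next two sections. First we show that for a nonconstant periodic path, the model has to violate the identifiability or the continuity hypothesis behind the full learning result of [4, Lemma 3.1]. The identifiability assumed below follows from their condition I.1. We strengthen their I.2 from continuity in $\lambda$ to joint continuity.

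**Proposition 4.1** *Assume R.1 and R.2, and let $g$ be continuous. Suppose that for each $\lambda$ that is not a point mass, there is a $y$ for which $\theta\mapsto q(\cdot|g(y,\lambda),y,\theta)$ is not $\lambda$-almost surely constant. Then every periodic path that the economist follows is constant.* ○

**Proof:** Take $\Phi(\lambda)=2-\sum_{j\ge1}2^{-j}\lambda(f_j)^2$, with $(f_j)$ dense in the unit ball of $C(\Theta)$. This test function is strictly concave. The associated $G$ is continuous, and it vanishes exactly when the next state is uninformative under $\lambda$. By (3.1) and (3.2), $\sum_{s<t}EG(y_s,\lambda_s)=O(\log t)$. The same is then true of
$$H(y,\lambda)=G(y,\lambda)+\int_{\{\bar q>0\}}G(y',\lambda')\,q^*(y')\,\nu(dy'),$$
where $\lambda'$ is the updated belief. By Fatou's lemma, $H$ is lower semicontinuous.

Suppose that $\lambda$ is not a point mass and $G(y,\lambda)=0$. Then $\lambda'=\lambda$. The function $G(\cdot,\lambda)$ is positive on a nonempty open set, and $\bar q$ and $q^*$ are positive on dense open sets. So $H>0$ whenever $\lambda$ is not a point mass. It follows that $\sum_{s<t}\mu_s(F)=O(\log t)$ for each compact set $F$ of such beliefs.

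If some $m_\tau$ gave weight to non-vertices of $\Delta$, continuity and periodicity would make this sum of order $t$ for some $F$. Hence every $m_\tau$ is carried by the vertices. Affine test functions take arbitrary positive values there, so two different laws on the vertices are at infinite distance. Theorem 4.1.i and Lemma 4.1 now force $m$ to be constant. ■

## 5 Moving a Distribution of Beliefs at Least Cost

The parameters in $K$ will be rivals that imitate $\theta^*$ except on rare signals. The integrated likelihood ratio of $U$ will decay like $t^{-d/2}$, so the rivals keep the posterior as long as their own likelihood ratio decays more slowly. Moving beliefs among the rivals uses up likelihood. We first show that $D$ is the exact price.

### 5.1 A Duality

An *experiment* at an interior point $p\in\Delta$ is a finite list $(\pi_h,\alpha_h,p^h)$, where $\pi$ is a probability vector, $\alpha_h>0$, each $p^h$ is interior to $\Delta$, and
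$$\sum_h\pi_h\alpha_hp^h\le p\quad\text{coordinatewise}.\tag{5.1}$$
The interpretation is that outcome $h$ has probability $\pi_h$ under the truth and $\pi_h\alpha_hp^h_i/p_i$ under rival $i$. It moves the belief on $K$ from $p$ to $p^h$, and multiplies the likelihood ratio of $K$ by $\alpha_h$. The *cost* of the experiment is $\sum_h\pi_h\log(1/\alpha_h)$. This is nonnegative, since $\sum_h\pi_h\alpha_h\le1$.

Let $S$ be a finite set of interior points. A *transport* from $\eta\in P(S)$ to $\eta'\in P(S)$ assigns to each $p\in S$ an experiment with values in $S$, so that the resulting kernel carries $\eta$ to $\eta'$. Its cost is the $\eta$-average of the costs.

The next lemma is a quantitative relative of Strassen's theorem [14], in the style of weak transport duality [7]. Logarithms of concave functions on the simplex appear as transport potentials in Pal and Wong [12].

**Lemma 5.1** *If $\eta'$ has support $S$, the infimum of the costs of transports from $\eta$ to $\eta'$ is $D(\eta,\eta')$.* ○

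**Proof:** For a test function, (5.1) gives $\Phi(p)\ge\sum_h\pi_h\alpha_h\Phi(p^h)$. Taking logarithms and using Jensen's inequality shows that every transport costs at least $D(\eta,\eta')$.

Conversely, let $c(\eta'')$ be the infimal cost from $\eta$ to $\eta''$. It is finite, because (5.1) holds when the $\alpha_h$ are small. It is convex, because experiments can be mixed. Hence $c$ has a subgradient $\phi\in\mathbb R^S$ at the relatively interior point $\eta'$. Define on $\Delta$
$$\Phi(p)=\max\Big\{\sum_{p'\in S}b(p')e^{\phi(p')}:\ b\ge0,\ \sum_{p'\in S}b(p')p'\le p\Big\}.$$
By linear programming duality, $\Phi$ is a minimum of finitely many linear functions. It is nonnegative, and $\Phi\ge e^\phi$ on $S$.

At each $p\in S$ take a maximizing $b$. Move to $p'$ with probability $b(p')e^{\phi(p')}/\Phi(p)$, and set $\alpha=\Phi(p)e^{-\phi(p')}$. This is a transport to some $\eta''$, with cost $\eta''(\phi)-\eta(\log\Phi)$. The subgradient inequality gives
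$$c(\eta')\le c(\eta'')+\eta'(\phi)-\eta''(\phi)\le\eta'(\log\Phi)-\eta(\log\Phi).$$
The right side is at most $D(\eta,\eta')$, as one sees by using the test functions $\Phi+a$ with $a\downarrow0$. ■

### 5.2 A Reference Chain

From now on $v(m)\le d/2$. We build a Markov chain that follows $m$ and spends slightly less than the available likelihood.

For each $\ell$ choose a finite set $S_\ell\subset J_\ell(\Delta)$, with $S_\ell\subset S_{\ell+1}$, and a rule that rounds each law on $J_\ell(\Delta)$ to one of finitely many laws on $S_\ell$. By Lemma 2.1.ii we may require that rounding move each law by at most $2^{-\ell}$, and change $D$ between any two laws by at most $8^{-\ell}$. Mix the rounding of $m^\ell_\tau$ with the uniform law on $S_\ell$, giving the latter weight $2^{-\ell}$, and call the result $\eta^\ell_\tau$. These laws form a finite family $\mathcal N_\ell$.

For each ordered pair in $\mathcal N_\ell$, fix a transport whose cost is within $8^{-\ell}$ of $D$. Put $\epsilon_\ell=2^{-\ell-2}/k$, so that points of $S_{\ell+1}$ have coordinates at least $2\epsilon_\ell$. For each pair in $\mathcal N_\ell\times\mathcal N_{\ell+1}$, fix the transport that draws the new point from the second law, with $\alpha=\epsilon_\ell$.

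Take rapidly increasing integers $T_\ell$. *Stage* $\ell$ consists of the dates $t$ with $T_\ell\le\log t<T_{\ell+1}$. Its *knots* are the dates $\lceil e^\tau\rceil$, where $\tau\in[T_\ell,T_{\ell+1})$ is a multiple of $2^{-\ell}$. Such a knot carries the law $\eta^\ell_\tau$. List all the knots and their laws as $(t_j,\eta_j)$, and let $\tilde m_t$ interpolate these laws linearly in $t$. For large $T_\ell$, the ratio $(t_{j+1}-t_j)/t_j$ lies between $2^{-\ell-1}$ and $2^{-\ell+1}$ throughout stage $\ell$.

For $t_j\le t<t_{j+1}$ in stage $\ell$, the *date-$t$ lottery* at $p\in S_{\ell+1}$ has three mutually exclusive branches:

- *Transport.* With probability
$$a_t(p)=\frac{\eta_j(p)}{(t_{j+1}-t_j)\,\tilde m_t(p)},$$
run the experiment at $p$ of the transport from $\eta_j$ to $\eta_{j+1}$. We set $a_t(p)=0$ outside $S_\ell$.
- *Reset.* With probability $b_t=4^{-\ell}/(t\log(1/\epsilon_\ell))$, draw a new point from $\tilde m_t$, with $\alpha=\epsilon_\ell$.
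- *Stay.* Otherwise remain at $p$, with $\alpha=1$.

Put $A_t=\log\log t$. The finite objects above were chosen before the $T_\ell$. We may therefore take $T_\ell$ so large that, throughout stage $\ell$, $A_t$ bounds all of the following:

- $t(a_t(p)+b_t)$, $1/(tb_t)$, $1/\epsilon_\ell$, and $1/\tilde m_t(p)$ for $p\in S_\ell$;
- the number of outcomes of a lottery, and every $\alpha$ and $1/\alpha$ in it;
- the reciprocal of the least distance between points of $S_{\ell+1}$.

We also require
$$T_{\ell-1}+\ell^2\le4^{-\ell}T_\ell,\qquad\Lambda_\ell(T)\le(d/2+4^{-\ell})T\quad\text{for }T\ge T_\ell,\tag{5.2}$$
where $T_0=0$. We write $O^*(\cdot)$ for a bound that holds up to a constant and a fixed power of $A_t$.

The *reference chain* $\tilde p_t$ moves by these lotteries. Let $\alpha_s$ be the factor realized at date $s$, and let $C_t$ be the sum of $\log(1/\alpha_s)$ from the starting date through $t-1$.

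**Lemma 5.2** *Start the reference chain at any date of a stage $\ell$, from any point of $S_{\ell+1}$. Then $\mathrm{law}(\tilde p_t)\approx m_{\log t}$, and $\frac d2\log t-C_t\to+\infty$ in probability.* ○

**Proof:** Two copies of the chain can share their resets, and they then coalesce because $\sum b_t=\infty$. So we may start at the first knot, with its law. If $\tilde p_t$ has law $\tilde m_t$, the transport branch changes that law by $(\eta_{j+1}-\eta_j)/(t_{j+1}-t_j)$, and the reset branch leaves it unchanged. By induction $\tilde p_t$ has law $\tilde m_t$ for all $t$. Uniform continuity gives $\tilde m_t\approx m_{\log t}$.

Between consecutive knots of stage $\ell$, resets have expected cost at most $2\cdot8^{-\ell}$. The expected cost of the transport branch is the cost of the chosen transport. By Lemma 2.1.i, this is at most
$$(1-2^{-\ell})\,D(m^\ell_\tau,m^\ell_{\tau+2^{-\ell}})+2\cdot8^{-\ell},$$
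except in the last interval of the stage, where it is $O(\ell)$.

For $\ell'<\ell$, the map $J_{\ell'}$ is $J_\ell$ followed by an affine self-map of $\Delta$. So the $D$-terms of earlier stages are bounded by the corresponding terms of $\Lambda_\ell$. For $t$ in stage $\ell$ and $T=\lceil\log t\rceil$, we obtain
$$EC_t\le(1-2^{-\ell})\Lambda_\ell(T)+O(4^{-\ell}T+T_{\ell-1}+\ell^2).$$
By (5.2), for large $\ell$,
$$EC_t\le\Big(\frac d2-2^{-\ell-2}\Big)\log t\le\frac d2\log t-\frac{\log t}{A_t}.\tag{5.3}$$

Given the past, the first two absolute moments of $\log\alpha_s$ are $O^*(1/s)$. A reset erases the past. Hence for $s<s'<t$,
$$|\mathrm{Cov}(\log\alpha_s,\log\alpha_{s'})|\le O^*\Big(\frac1{ss'}\Big)\prod_{s<i<s'}(1-b_i)\le O^*\Big(\frac1{ss'}\Big)\Big(\frac s{s'}\Big)^{1/A_t}.$$
Summing gives $\mathrm{Var}\,C_t=O^*(\log t)$. Chebyshev's inequality and (5.3) finish the proof. ■

## 6 An Economy in Which Optimal Agents Follow the Path

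A stationary model cannot refer to the date or to the agent's belief. We therefore pay the agent to report both. The date is read from the odds of a parameter that is being rejected at a known rate, and the belief is elicited by a quadratic score [1].

### 6.1 The Model

Let $\Theta$ be the disjoint union of $U=[-1,1]^d$ and isolated points $1,\dots,k+1$, with $\theta^*=0\in U$. Choose $\sigma\in(0,1)$ with $\beta(1+\sigma^2)<1$, and put $\gamma=-\frac12\log(1-\sigma^2)$. Let $n_0$ be a sufficiently large power of two, beyond the first knot.

**Actions.** An action is a pair $(n,\hat p)$, where $n\ge n_0$ and $\hat p\in\Delta$ has coordinates that are multiples of $1/n$. A *null action* serves as the point at infinity, which makes $X$ compact.

If $n$ lies in stage $\ell$, the action $(n,\hat p)$ triggers the following branches of the date-$n$ lottery:

- The transport branch at $p$, if some $p\in S_\ell$ lies within $1/\log n$ of $\hat p$. There is at most one such $p$. For its outcomes put $\rho_{h,i}=\alpha_hp^h_i/p_i$.
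- The reset branch, if $\min_i\hat p_i\ge\epsilon_\ell$. For its outcomes put $\rho_{h,i}=\epsilon_\ell p^h_i/\hat p_i$.

Let $\pi_h$ now denote the unconditional probabilities of these outcomes, omitting those of probability zero. By (5.1) and the choice of $T_\ell$, for each $i\in K$,
$$\sum_h\pi_h\rho_{h,i}\le\sum_h\pi_h\le A_n/n,\qquad A_n^{-2}\le\rho_{h,i}\le A_n^2.\tag{6.1}$$

**States.** A state is a triple $(\xi,\zeta,z)$. Given $(x,\theta)$, its components are independent of each other and of the previous state.

The vector $\xi\in\{\pm1\}^d$ has independent coordinates. Its mean is $\theta/2$ for $\theta\in U$, and zero otherwise. The sign $\zeta\in\{\pm1\}$ has mean $\sigma$ for $\theta=k+1$, and zero otherwise. Both carry counting measure.

The values of $z$ are an *idle* signal, the elements of disjoint blocks $B_N$ for $N=n_0,2n_0,4n_0,\dots$, and a point at infinity. The block $B_N$ has $\log_2N$ elements, each of $\nu$-weight $N^{-1/2}$. The idle signal has weight one, and infinity has weight zero.

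By default each element of $B_N$ has probability $N^{-3}$ under every parameter. The null action keeps all defaults. An action $(n,\hat p)$ with $N\le n<2N$ replaces the default at the following distinct elements of $B_N$:

- (a) One signal for each outcome $h$. Its probability is $\pi_h\rho_{h,i}$ under $i\in K$, and $\pi_h$ under all other parameters.
- (b) One slack signal. Its probability is $n^{-2}+\sum_h\pi_h(1-\rho_{h,i})$ under $i\in K$, and $n^{-2}$ otherwise.
- (c) Two payment signals $i^\pm$ for each $i\le k+1$. Their probabilities are $(1\pm\frac12)n^{-2}$ under $\theta=i$, and $n^{-2}$ otherwise.

The remaining probability goes to the idle signal, and it does not depend on $\theta$. So $z$ is informative only in cases (a)–(c).

**Rewards.** The signal $i^\pm$ pays $\pm n^2R_i$, where
$$R_{k+1}=2e^{-\gamma n},\qquad R_i=-e^{-2\gamma n}\big(1+|\delta_i-\hat p|^2\big)\quad(i\in K).$$
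All other rewards are zero. The expected reward is thus $R_i$ under $\theta=i$, and zero on $U$.

Rewards tend uniformly to zero as $n\to\infty$, which gives A.1. Every state with $z\ne\infty$ has positive probability under every $(x,\theta)$, which gives A.2. The density on $B_N$ is $O(N^{-1/4})$ uniformly in $(x,\theta)$, so it extends continuously by zero at infinity. At each fixed $z$ it tends to its value under the null action as $n\to\infty$. This gives A.3. On $U$ only the law of $\xi$ depends on $\theta$, and $\kappa(\theta)\le|\theta|^2$, which gives R.1.

### 6.2 Optimal Behavior

For a belief $\lambda$ with full support, write
$$w_i=\lambda\{i\},\qquad W=\sum_{i\le k}w_i,\qquad p=(w_1,\dots,w_k)/W,\qquad u=w_{k+1}/W.$$

**Lemma 6.1** *For all sufficiently small $u$, every optimal action is a pair $(n,\hat p)$ with $n=\gamma^{-1}\log(1/u)+O(1)$ and $|\hat p-p|\le n^{-1/3}$, uniformly in $p$.* ○

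**Proof:** Expected rewards vanish on $U$. Value iteration therefore shows that the value is a positively homogeneous function of $w$ alone, and that
$$V(w)=\max_x\Big\{\sum_iw_iR_i(x)+\beta E_xV(w')\Big\},\qquad w_i'=w_i\frac{q(y'|x,i)}{q(y'|x,\theta^*)}.$$
Here $E_x$ is taken under $\theta^*$. With $s=e^{-\gamma n}$, the current reward from $(n,\hat p)$ is
$$W\big[2us-s^2(2-|p|^2+|p-\hat p|^2)\big].\tag{6.2}$$
This is at most $H(w)=Wu^2=w_{k+1}^2/W$.

The sign $\zeta$ multiplies $H$ by a factor with mean $1+\sigma^2$. By (6.1), an informative $z$ has probability $O(A_n/n)$ and multiplies $H$ by $O(A_n^2)$. Thus for large $n_0$,
$$\beta E_xH(w')\le\beta'H(w),\qquad\beta'=\tfrac12\big(1+\beta(1+\sigma^2)\big)<1.$$
The null action earns zero, so $0\le V\le H/(1-\beta')$.

When $z$ is uninformative, $w'$ is the same as under the null action. The continuation values of $(n,\hat p)$ and of the null action therefore differ by at most $Cn^{-3/4}H(w)$, where $C$ does not depend on $n_0$. Put $c=e^{-\gamma}/3$, and take $n_0$ with $Cn_0^{-3/4}\le c/4$.

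For small $u$, some action has $cu\le s\le u/3$ and $|\hat p-p|\le1$. By (6.2), its current reward is at least $cH$. An optimal action must then have current reward at least $cH/2$. So it is not null, and it satisfies $c/4\le s/u\le2$. This proves the first claim.

Now compare the optimal action with the one that has the same $n$ and reports the grid point nearest to $p$. We get
$$s^2\big(|p-\hat p|^2-k/n^2\big)\le2Cn^{-3/4}u^2.$$
Hence $|p-\hat p|=O(n^{-3/8})$, which proves the second claim. ■

In words, the agent takes account of the value of information, but it is too small to distort his reports appreciably.

Fix an optimal policy and a prior as in R.2. Since $p$ and $u$ do not depend on scale, we may now use the unnormalized weights $w_{t,i}=\lambda_0\{i\}Z_t(i)$, and define $W_t$, $p_t$ and $u_t$ from them.

**Lemma 6.2** *Almost surely, for all large $t$, the action $(n_t,\hat p_t)$ satisfies*
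$$|n_t-t|\le t^{2/3},\qquad|\hat p_t-p_t|\le2t^{-1/3},\tag{6.3}$$
*and the next signal is not of type (b) or (c).* ○

**Proof:** Write $\log(u_{t+1}/u_t)=\log(1+\sigma\zeta_{t+1})+\chi_t$, where $\chi_t$ is the effect of $z_{t+1}$. The first term has mean $-\gamma$. Under the null action $\chi_t=0$. Under $(n,\hat p)$, the probabilities in (a)–(c) give
$$E\big(|\chi_t|+\chi_t^2\,\big|\,\text{past}\big)\le n^{-1/2}\le\gamma/2,$$
provided $n_0$ is large.

A martingale whose increments have bounded variances is almost surely $o(t^{2/3})$. Hence $\log u_t\le-\gamma t/2+o(t)$, and Lemma 6.1 gives $n_t\ge t/3$ eventually. The conditional means of the $\chi_s$ then sum to $O(\sqrt t)$, so $\log u_t=-\gamma t+o(t^{2/3})$. A second use of Lemma 6.1 gives (6.3). Signals of types (b) and (c) have conditional probability $O(n_t^{-2})$, which is summable. ■

### 6.3 Proof of Theorem 4.1.ii

**Step 1: Errors in the reported date are summable.** Call $t$ *plain* if no knot lies within $t^{2/3}$ of it. If $t$ is plain and $|n-t|\le t^{2/3}$, then $n$ and $t$ lie between the same knots. The formulas for $a_t$, $b_t$ and $\tilde m_t$ show that the date-$n$ and date-$t$ lotteries at a given point differ by $O^*(t^{-4/3})$ in total variation.

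Between $t$ and $2t$ there are $O^*(t^{2/3})$ dates that are not plain. At such a date, both the reference lottery and the lottery of any action with $|n-t|\le t^{2/3}$ stay put except with probability $O^*(1/t)$. Let $e_t$ be the applicable bound on the discrepancy at date $t$. Then $\sum e_t<\infty$.

**Step 2: Resets recur.** Once the conclusions of Lemma 6.2 hold, $p_t$ changes only through signals of type (a). After outcome $h$, the coordinate $p_{t+1,i}$ is proportional to $p^h_ip_{t,i}/p_i$ for a transport at $p$, and to $p^h_ip_{t,i}/\hat p_{t,i}$ for a reset. In both cases it equals $p^h_i(1+o(1))$. It is thus eventually at least $\frac32\epsilon_\ell$, where $\ell$ is the stage of $n_t$. Every later plain date belongs to stage $\ell$ or a later stage.

If instead $p_t$ stops changing, it rests at an interior point while $\epsilon_\ell\to0$. In either case the reset branch is active at all late plain dates. Its conditional probabilities $b_{n_t}$ have an infinite sum. By Lévy's extension of the Borel–Cantelli lemma, resets occur at infinitely many plain dates.

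**Step 3: The agent follows the reference chain.** Fix a large $N$. Let $s_0\ge N$ be the first plain date at which (6.3) holds and a reset occurs. Start the reference chain at date $s_0+1$ from the point drawn in that reset. At each later date, given the joint past, couple the outcome of its lottery maximally with the outcome of the agent's lottery. Signals not of type (a) count as staying. Two outcomes agree if they have the same branch, new point and $\alpha$, and, for transports, the same starting point.

Consider a date $t>s_0$ with the following properties:

- (6.3) has held since date $N$, and no signal of type (b) or (c) has occurred since then;
- the outcomes have agreed so far;
- the latest reset occurred at a date $s\ge t^{1/4}$.

The likelihood ratios of successive transports telescope. Hence for $i\in K$,
$$w_{t,i}=W_s\,\alpha_s\cdots\alpha_{t-1}\;\tilde p_{t,i}\;\frac{p_{s,i}}{\hat p_{s,i}},\qquad\frac{p_{s,i}}{\hat p_{s,i}}=1+O(s^{-1/4}).\tag{6.4}$$
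So $p_t$ and $\hat p_t$ are within $O(t^{-1/16})$ of $\tilde p_t$. This is far smaller than $1/\log n_t$, than $\epsilon_\ell$, and than the spacing of $S_{\ell+1}$. If $t$ is plain, the agent's lottery is therefore exactly the date-$n_t$ lottery at $\tilde p_t$. Whether or not $t$ is plain, Step 1 bounds the conditional probability of disagreement by $e_t$.

The probability that the first property ever fails tends to zero with $N$, by Lemma 6.2. For the third, consider a window $[2^{2^i},2^{2^{i+1}})$ that begins after $s_0$. The reference chain has no reset in it with probability at most $\exp(-2^i/(i+1))$, which is summable in $i$. Every interval $[t^{1/4},t)$ with $t^{1/4}>s_0$ contains such a window.

It follows that, outside an event whose probability tends to zero as $N\to\infty$, all three properties hold at every date after $s_0$. In that case (6.4) gives $p_t-\tilde p_t\to0$. It also shows that $\log W_t+C_t$ changes by $O(s^{-1/4})$ between a reset at $s$ and the next reset. These errors have an almost surely finite sum, because $\sum b_ss^{-1/4}<\infty$. So $\log W_t+C_t$ is bounded.

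Apply Lemma 5.2 conditionally on the history at date $s_0+1$, and then let $N\to\infty$. We obtain
$$\mathrm{law}(p_t)\approx m_{\log t},\qquad t^{d/2}W_t\to\infty\ \text{ in probability}.\tag{6.5}$$

**Step 4: The rivals keep the posterior.** Put $\Xi_t=\xi_1+\dots+\xi_t$. Since $\log(1+a)\le a-a^2/3$ for $|a|\le\frac12$, we have
$$Z_t(\theta)\le\exp(\theta\cdot\Xi_t/2-t|\theta|^2/12)\qquad(\theta\in U).$$
Integrating over $\mathbb R^d$ gives
$$\int_UZ_t\,d\lambda_0\le M(\lambda_0)\,(12\pi/t)^{d/2}\exp\big(3|\Xi_t|^2/(4t)\big).$$
The last factor is bounded in probability, because $E|\Xi_t|^2=dt$. By (6.5), $\lambda_t(U)/\lambda_t(K)\to0$ in probability. Also $u_t\to0$. Hence $\lambda_t(K)\to1$ in probability, and $\mathrm{law}(\lambda_t)\approx m_{\log t}$.

This holds for each prior allowed by R.2. Integrating over $\mu_0$ by bounded convergence completes the proof. ■

## 7 Three Examples

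In the first two examples $k=2$, and a belief is identified with the probability of the first rival.

**Example 7.1 (A consensus that cycles)** Let $m_\tau=\delta_{p(\tau)}$, where $p$ is continuous with period $\omega$. In each period $p$ rises monotonically from $a$ to $b$ and falls monotonically back, with $0<a<b<1$. By Lemma 2.1.iii,
$$L=\log\frac{b(1-a)}{a(1-b)}.$$
The path can be followed in dimension $d$ if and only if $\omega\ge2L/d$. For instance, when $d=2$, a consensus can swing forever between $\frac13$ and $\frac23$ provided that each cycle at least quadruples the age of the economy.

In the resulting model, the beliefs of two agents with different priors and independent data merge in probability, yet $\mu_t$ has no limit. Any two regular priors on priors also produce asymptotically identical sequences. Comparing such sequences, as in section 6 of [4], would not reveal the failure to converge.

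Finally take $a=\frac12-\epsilon$, $b=\frac12+\epsilon$ and $\omega=2L/d$. The average probability of the first rival then has total variation at least $(2\epsilon d/L+o(1))\log t$. As $\epsilon\to0$, the coefficient $2\epsilon d/L$ tends to $d/4$. The constant in Corollary 3.1 is therefore best possible, even for optimal policies.

**Example 7.2 (Recurring polarization)** Let $m_\tau=\frac12(\delta_{p(\tau)}+\delta_{1-p(\tau)})$, where $p$ moves in the same way between $a>0$ and $\frac12$. Moving apart is a mean preserving spread, and costs nothing. Moving together from $p$ to $p'$ costs $\log(p'/p)$. Here the upper bound is (2.1), and the lower bound comes from test functions approaching $\min(p,1-p)$. So $L=\log(1/(2a))$, and the population can split and reunite forever if and only if $\omega\ge(2/d)\log(1/(2a))$. The average belief converges to $\frac12$ all the while.

**Example 7.3 (Every limit point at once)** Take a dense sequence in $P(\Delta)$ and join consecutive terms by line segments, spending $j$ units of $\tau$ on the $j$th segment. By Lemma 2.1.ii, the terms of each $\Lambda_\ell$ tend to zero, so $v(m)=0$. Thus there is a regular model with $d=1$ in which, for every optimal policy and every $\mu_0$ satisfying R.2, every distribution of beliefs on $K$ is a limit point of the economist's beliefs.
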